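\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PPoA}{\mathrm{PPoA}}

\begin{document}

\title{A Short Proof of Asymptotic Optimality for the
M-Frequency-Selective Interference Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the M-Frequency-Selective Interference Game of Bistritz and Leshem,
$N$ users compete for $N$ resources, and each seeks the least interfered
of its $M$ strongest ones. Their main theorem states that, for
$m$-dependent fading with an exponentially-dominated tail and
$M=(m+1)(e+\varepsilon)\ln N$, the pure price of anarchy of the weighted
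sum-rate tends to one in probability. We give a short, self-contained
proof. Like the original proof, it needs independent users, bounded
weights, a common fading law up to scale, and a balance condition on the
signal-to-noise ratios (SNRs). Our balance condition is weaker than the
one implicit in the original argument, and an example shows that it cannot
simply be omitted. The proof traps the graph of best resources between two
threshold graphs. The smaller one determines the structure of all the
equilibria, and the larger one replaces the analysis of order statistics.
The interference coefficients may be arbitrary. When the SNRs are bounded
away from zero and infinity, the price of anarchy is $1+O(1/\ln\ln N)$ with
high probability.
\end{abstract}

\begin{IEEEkeywords}
Channel allocation, frequency-selective fading, price of anarchy, random
games, random bipartite graphs.
\end{IEEEkeywords}

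\section{Introduction}

\IEEEPARstart{D}{ividing} a frequency-selective band among many links is
an assignment problem when some node knows all the channel gains. In a
large ad hoc network no such node exists. The assignment can still be
computed by a distributed auction \cite{NL}, provided that the users can
sense one another. Another option is to program each device with a utility
that depends only on its own measurements, and to let the network settle
in a Nash equilibrium. This is utility design \cite{MW}. Since the designer
does not choose which equilibrium is reached, a design is judged by its
worst one, that is, by its price of anarchy \cite{KP}.

Bistritz and Leshem proposed such a design, the M-Frequency-Selective
Interference Game (M-FSIG). They treated independent Rayleigh fading in
\cite{BL15}, and correlated fading with general tails in \cite{BL}. The
main result, \cite[Theorem V.3]{BL}, says that the pure price of anarchy
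tends to one. Its proof occupies one section and four appendices, and
consists of three separate analyses. Equilibria are shown to exist using
the Erd\H{o}s--R\'enyi matching theorem \cite{ER}. The number of users who
share a resource is bounded by estimating the probability that the $M$ best
entries of an $m$-dependent sequence avoid a given set. Finally, the rates
are compared through the asymptotics of the quantile function and of the
extreme and intermediate order statistics.

Later work has addressed related allocation problems. For independent
gains, \cite{BL17} gives a direct proof that the graph of $M$ best
resources has a perfect matching, and relies on \cite{BL} for the order
statistics. Glazner and Leshem \cite{GL} use threshold graphs to find the
max-min value for i.i.d.\ utilities. Neither paper analyzes equilibria, and
we know of no other proof of the theorem of \cite{BL}.

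\subsection{Contributions of this paper}

We prove the theorem, with the same constant in $M$, from two short
probabilistic lemmas. The tools are the union bound, the moment generating
function of a binomial variable, and Hall's marriage theorem. The
assumptions are listed in Section~\ref{sec:model}. They include a balance
condition on the SNRs, which is absent from the statement in \cite{BL} but
is needed, in a stronger form, by its proof. Two observations shorten the
argument.

\subsubsection{One graph controls all the equilibria}
Call a set of users and a set of resources with no edge between them a
hole. An equilibrium with many interfered users produces a large hole, and
so does a large set that violates Hall's condition in a minimal way. Adding
edges cannot create a hole, so both can be excluded in a subgraph defined
by a fixed threshold. There a single union bound suffices, and the
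distribution of the $M$ best resources is never needed. What remains of
Hall's condition is a geometric series, so we need not quote the
Erd\H{o}s--R\'enyi theorem.

\subsubsection{Two crude thresholds replace the order statistics}
Each of the $M$ best gains of each user lies between the levels that are
exceeded with probabilities $N^{-1/2}$ and $N^{-3}$. These levels differ by
a constant factor, which costs a bounded number of bits per user. This is
negligible, because the average rate grows with $N$.

Several ingredients come from \cite{BL}: splitting the resources into
residue classes, the threshold subgraph (used there to find a matching),
and the union bound over sharing users and empty resources. That a constant
factor in the gains is harmless is also used there. Taking a smallest
violator of Hall's condition is the classical route to the
Erd\H{o}s--R\'enyi theorem; see \cite[Section 6.1]{FK}.

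\subsection{Outline}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:game} defines
the game and the graphs. Section~\ref{sec:main} derives the main theorem
from the two lemmas, which are proved in Appendices~\ref{app:sandwich}
and~\ref{app:holes}. Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:example} is not part of the proof. It shows that the
theorem fails if the SNRs are unrestricted.

\section{System Model}\label{sec:model}

There are $N$ users, each a transmitter-receiver pair, and $N$ resource
elements (REs). User $n$ transmits with power $P_n>0$ in one RE $a_n$, and
we write $\mathbf a=(a_1,\dots,a_N)$. The gain from transmitter $j$ to
receiver $n$ in RE $k$ is $h_{j,n,k}$, and the noise power is $N_0$. In RE
$k$, user $n$ sees the interference
\[
I_{n,k}(\mathbf a)=\sum_{j\ne n:\ a_j=k}P_j|h_{j,n,k}|^2 .
\]
All limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability
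tending to one. Implied constants depend on neither $n$ nor $N$.

\subsection{Channel Gain Assumptions}

We assume nothing about the cross gains $h_{j,n,k}$ with $j\neq n$. The
direct gains satisfy the next two definitions.

\begin{defn}[$m$-Dependent Channel]\label{def:channel}
Fix an integer $m\ge0$. The vectors $(h_{n,n,1},\dots,h_{n,n,N})$ of the
different users are mutually independent. Within each vector, any family of
entries whose indices are more than $m$ apart from one another is mutually
independent.
\end{defn}

In \cite{BL} independence is worded for pairs of gains, but the proofs use
it in this mutual form.

\begin{defn}[Exponentially-Dominated Tail]\label{def:tail}
There are scales $\sigma_n>0$ such that every normalized gain
$X_{n,k}=|h_{n,n,k}|/\sigma_n$ is distributed as a fixed random variable
$X$. This variable has a continuous distribution function, and for some
$\alpha,\lambda,\gamma>0$ and $\beta\in\mathbb R$,
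\begin{equation}\label{eq:tail}
\Pr(X>x)\sim\alpha x^{\beta}e^{-\lambda x^{\gamma}}\qquad(x\to\infty).
\end{equation}
\end{defn}

A common law up to scale is also the setting of the proof in \cite{BL}; see
Theorem V.11 there. Remark~\ref{rem:laws} relaxes it. We call
$s_n=P_n\sigma_n^2/N_0$ the SNR of user $n$.

\subsection{Performance}

The weights satisfy $w_{\min}\le w_n\le w_{\max}$ for fixed positive
constants $w_{\min},w_{\max}$. An allocation is evaluated by its weighted
sum-rate
\[
W(\mathbf a)=\sum_{n=1}^N w_n\log_2\left(1+
\frac{P_n|h_{n,n,a_n}|^2}{N_0+I_{n,a_n}(\mathbf a)}\right).
\]
Without interference, the rate of user $n$ in RE $k$ is
$\log_2(1+s_nX_{n,k}^2)$. We will compare it with the deterministic value
\[
L_n=\log_2\left(1+s_n(\ln N)^{2/\gamma}\right).
\]
Let $\bar L$ and $L_{\max}$ be the average and the maximum of
$L_1,\dots,L_N$.

\begin{defn}[Balanced Links]\label{def:balanced}
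The links are balanced if $\bar L\to\infty$ and
$L_{\max}/\bar L=o(\sqrt{\ln N})$.
\end{defn}

If the SNRs are bounded away from zero and infinity, then
$L_n=\Theta(\ln\ln N)$ and the links are balanced. No condition on the SNRs
is printed in \cite[Theorem V.3]{BL}. However, its proof passes through
\cite[Theorem V.11]{BL}, whose last step needs $L_{\max}\to\infty$ and
$\min_nL_n/L_{\max}\to1$. These two conditions imply
Definition~\ref{def:balanced}. With no condition at all the statement is
false, as shown in Appendix~\ref{app:example}.

\section{The Frequency-Selective Interference Game}\label{sec:game}

Let $h_n^*$ be the $M$-th largest of $|h_{n,n,1}|,\dots,|h_{n,n,N}|$. It is
positive almost surely. The \emph{list} of user $n$ is
$\mathcal M_n=\{k:|h_{n,n,k}|\ge h_n^*\}$. Equivalently, an RE is on the
list if and only if fewer than $M$ REs have a strictly larger gain. Ties
are allowed.

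\begin{defn}[M-FSIG \cite{BL}]
Each user $n$ chooses an RE $a_n$ and receives the utility
\[
u_n(\mathbf a)=
\begin{cases}
\log_2\left(1+\dfrac{P_n(h_n^*)^2}{N_0+I_{n,a_n}(\mathbf a)}\right),
  & a_n\in\mathcal M_n,\\[2mm]
0, & a_n\notin\mathcal M_n.
\end{cases}
\]
\end{defn}

Thus a user strictly prefers its list to all other REs, and within the list
it cares only about lowering its interference.

\begin{defn}
An allocation is a pure Nash equilibrium (PNE) if no user can increase its
utility by changing its own RE. When the set $\mathcal P_e$ of PNE is
nonempty, the pure price of anarchy is
\[
\PPoA=\frac{\max_{\mathbf a}W(\mathbf a)}
{\min_{\mathbf a\in\mathcal P_e}W(\mathbf a)}.
\]
\end{defn}

\subsection{The Bipartite Graphs of Users and Resources}

For $0<p<1$, let $x_p$ satisfy $\Pr(X>x_p)=p$. It exists by continuity.

\begin{defn}
The following bipartite graphs have the users on one side and the REs on
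the other.
\begin{itemize}
\item The \emph{list graph} $B$ joins $n$ to $k$ if $k\in\mathcal M_n$.
\item The \emph{threshold graph} $H(p)$ joins $n$ to $k$ if $X_{n,k}>x_p$.
\end{itemize}
A \emph{$t$-hole} in such a graph is a set of $t$ users and a set of $t$
REs with no edge between them.
\end{defn}

Put $r=m+1$, and split $\{1,\dots,N\}$ into its $r$ residue classes modulo
$r$. Each class has $N/r+O(1)$ elements. We use
Definition~\ref{def:channel} only through the following fact.
\begin{quote}
$(\ast)$ The possible edges between all the users and the REs of one class
appear in $H(p)$ independently, each with probability $p$.
\end{quote}

\section{The M-Frequency-Selective Interference Game is Asymptotically
Optimal}\label{sec:main}

Fix $\varepsilon>0$. From now on $M$ is an integer with
\begin{equation}\label{eq:M}
(m+1)(e+\varepsilon)\ln N\le M\le N^{1/3}.
\end{equation}
Since $\varepsilon$ is arbitrary, this covers the choice of $M$ in
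\cite{BL} with either rounding. We set
\[
c=1+\frac{\varepsilon}{e},\qquad
p_0=\frac{rc\ln N}{N},\qquad
t=\left\lceil\frac{2N}{\sqrt{\ln N}}\right\rceil .
\]

\begin{thm}[Main Theorem]\label{thm:main}
Assume Definitions~\ref{def:channel} and~\ref{def:tail}, bounded weights,
balanced links and \eqref{eq:M}. Then w.h.p., for all values of the cross
gains, the M-FSIG has a PNE and
\begin{equation}\label{eq:main}
1\le\PPoA\le1+O\left(\frac1{\bar L}
+\frac{L_{\max}}{\bar L\sqrt{\ln N}}\right).
\end{equation}
In particular, $\PPoA\to1$ in probability. If the SNRs are bounded away
from zero and infinity, the error term is $O(1/\ln\ln N)$.
\end{thm}

\begin{IEEEproof}
The next two subsections show that, w.h.p., the direct gains have the
following properties.
\begin{itemize}
\item A PNE exists. In every PNE each user picks from its list, and fewer
than $2t$ users suffer interference (Theorem~\ref{thm:structure}).
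\item The interference-free rate of each user $n$ in each RE of its list is
$L_n+O(1)$ (Proposition~\ref{prop:rates}).
\end{itemize}
Let $\Lambda=\sum_nw_nL_n$. The best RE of a user is on its list, so every
allocation $\mathbf a$ satisfies
\[
W(\mathbf a)\le\Lambda+O(N).
\]
In a PNE $\mathbf a^*$, we discard the interfered users and obtain
\[
W(\mathbf a^*)\ge\Lambda-O(N)-2t\,w_{\max}L_{\max}.
\]
Since $\Lambda\ge w_{\min}N\bar L$, both relative errors are of the order
shown in \eqref{eq:main}. They tend to zero because the links are balanced.
\end{IEEEproof}

\subsection{Existence and Structure of the Equilibria}

The first lemma compares the list graph with threshold graphs.

\begin{lem}\label{lem:sandwich}
W.h.p., $H(p_0)\subseteq B\subseteq H(N^{-1/2})$, and $H(N^{-3})$ has no
edges.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:sandwich}.
\end{IEEEproof}

The second lemma concerns the lower graph alone.

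\begin{lem}\label{lem:holes}
W.h.p., $H(p_0)$ has no $t$-hole and has a perfect matching.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:holes}.
\end{IEEEproof}

Both properties survive the addition of edges, so they pass to $B$. The
rest of the equilibrium analysis is deterministic.

\begin{thm}\label{thm:structure}
Assume Definitions~\ref{def:channel} and~\ref{def:tail} and \eqref{eq:M}.
W.h.p., for all values of the cross gains, a PNE exists, and in every PNE
each user picks from its list and fewer than $2t$ users have positive
interference.
\end{thm}
\begin{IEEEproof}
By the two lemmas, we may assume that $B$ has a perfect matching and no
$t$-hole. The matching gives each user an RE from its list with no
interference. This is the largest utility available to that user, so the
matching is a PNE.

Now take any PNE. Each user picks from its list, since only there is the
utility positive. Let $S$ be the set of users with positive interference,
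and let $T$ be the set of empty REs. No edge of $B$ joins $S$ to $T$,
because the user at its end would gain by moving along it. Each user in $S$
shares its RE, so at most $(N-|S|)+|S|/2$ REs are occupied. Hence
$|T|\ge|S|/2$, and $|S|\ge2t$ would give a $t$-hole.
\end{IEEEproof}

\subsection{Rates in the Equilibria}

The tail assumption is used only here.

\begin{prop}\label{prop:rates}
Assume Definitions~\ref{def:channel} and~\ref{def:tail} and \eqref{eq:M}.
W.h.p., $\log_2(1+s_nX_{n,k}^2)=L_n+O(1)$ for all $n$ and all
$k\in\mathcal M_n$.
\end{prop}
\begin{IEEEproof}
By Lemma~\ref{lem:sandwich}, w.h.p.\ all these gains satisfy
$x_{N^{-1/2}}<X_{n,k}\le x_{N^{-3}}$. As $p\to0$ we have $x_p\to\infty$,
and taking logarithms in \eqref{eq:tail} gives
$\lambda x_p^{\gamma}\sim\ln(1/p)$. Both thresholds are therefore
$\Theta((\ln N)^{1/\gamma})$, so $s_nX_{n,k}^2$ is within a constant factor
of $s_n(\ln N)^{2/\gamma}$. Changing $y>0$ by a constant factor changes
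$\log_2(1+y)$ by $O(1)$.
\end{IEEEproof}

\begin{rem}\label{rem:laws}
Apart from continuity, the proof uses only
$-\ln\Pr(X>x)=\Theta(x^\gamma)$ for large $x$. This holds for Rayleigh,
Rician and Nakagami fading. The users may also have different continuous
laws, provided that this estimate holds uniformly in $n$ with exponents
$\gamma_n$ in a compact subset of $(0,\infty)$. One defines $x_p$ and $L_n$
from the law of user $n$, and nothing else changes.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of Section~\ref{sec:model}, the asymptotic optimality
of the M-FSIG follows from the inclusions
$H(p_0)\subseteq B\subseteq H(N^{-1/2})$ and a bound on the largest gain.
The lower graph supplies an equilibrium and forces every equilibrium to be
almost free of interference. The upper graph and the bound on the largest
gain place every listed RE within a bounded number of bits of the user's
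best RE. Only this last step depends on the tail of the fading law.

\appendices

\section{Proof of Lemma~\ref{lem:sandwich}}\label{app:sandwich}

Suppose that a user has at most $M$ neighbors in $H(p)$. Only a neighbor
can have a larger gain than another neighbor, so all of them are on the
list. Suppose instead that the user has at least $M$ neighbors. Each of
them beats every non-neighbor, so the list consists of neighbors only. For
the two inclusions it is therefore enough to bound degrees.

Let $Z$ be the number of neighbors in $H(p)$ that a given user has in a
given class. By $(\ast)$, $Z$ is binomial with mean $\mu=pN/r+O(p)$. Hence
$\mathbb E e^{\theta Z}\le\exp((e^\theta-1)\mu)$ for all real $\theta$, and
we apply Markov's inequality with $\theta=\pm1$.

For $p=p_0$ we have $\mu=c\ln N+o(1)$, while $M/r\ge ec\ln N$ by
\eqref{eq:M}. Thus
\[
\Pr(Z>M/r)\le\exp\bigl((e-1)\mu-ec\ln N\bigr)=O(N^{-c})=o(1/N).
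\]
For $p=N^{-1/2}$ we have $\mu\sim\sqrt N/r$, while $M\le N^{1/3}$. Thus
\[
\Pr(Z<M)\le\exp\bigl(M-(1-e^{-1})\mu\bigr)=o(1/N).
\]
By a union bound over the $rN$ pairs of a user and a class, w.h.p.\ every
user has degree at most $M$ in $H(p_0)$ and at least $M$ in $H(N^{-1/2})$.
Finally, the expected number of edges of $H(N^{-3})$ is $1/N$.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:holes}}\label{app:holes}

\emph{No hole.} Fix $t$ users and $t$ REs. At least $t/r$ of these REs lie
in one class. By $(\ast)$, the two sets form a hole with probability at
most
\[
(1-p_0)^{t^2/r}\le\exp\left(-\frac{ct^2\ln N}{N}\right)\le e^{-4N}.
\]
There are at most $4^N$ pairs of sets, and $4^Ne^{-4N}\to0$.

\emph{Perfect matching.} Let $C$ be a class, and put $\nu=|C|$. Let $G$ be
the subgraph of $H(p_0)$ induced by the users and the REs whose indices lie
in $C$. Its edges are independent by $(\ast)$. These $r$ subgraphs
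partition the vertices, so it suffices to show that $G$ has a perfect
matching w.h.p.

Write $\Gamma(A)$ for the set of neighbors of $A$ in $G$. Call a set $A$ on
either side \emph{deficient} if $|\Gamma(A)|<|A|$. Hall's theorem
\cite{Hall} states that a bipartite graph with equal sides and no deficient
set has a perfect matching. Suppose that a deficient set exists, and let
$A$ be one of the smallest size $\ell$, over both sides. Removing a vertex
from $A$ leaves a set that is not deficient, so $|\Gamma(A)|=\ell-1$. The
$\nu-\ell+1$ vertices on the other side that lie outside $\Gamma(A)$ have
at most $\nu-\ell$ neighbors. They too form a deficient set, so there are
at least $\ell$ of them, and $H(p_0)$ has an $\ell$-hole. By the first
part, we need only consider $\ell<t$.

Fix a set $A$ of size $1\le\ell<t$. Each vertex on the other side belongs
to $\Gamma(A)$ independently, with probability
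$1-(1-p_0)^\ell\le\ell p_0$. Therefore
\[
\Pr\bigl(|\Gamma(A)|=\ell-1\bigr)
\le\binom{\nu}{\ell-1}(\ell p_0)^{\ell-1}(1-p_0)^{\ell(\nu-t)}
\le\left(e\nu p_0\,e^{-p_0(\nu-t)}\right)^{\ell},
\]
where we used $\ell^{\ell-1}/(\ell-1)!=\ell^\ell/\ell!\le e^\ell$ and
$\nu p_0\ge1$. There are at most $2\nu^\ell$ sets of size $\ell$. The total
probability is thus at most $2\sum_{\ell\ge1}\eta^\ell$, where
\[
\eta=e\nu^2p_0\,e^{-p_0(\nu-t)}=N^{1-c+o(1)},
\]
because $\nu p_0=c\ln N+o(1)$ and $tp_0=O(\sqrt{\ln N})$. Since $c>1$, the
sum tends to zero. \hfill$\blacksquare$

\section{A Condition on the SNRs is Needed}\label{app:example}

\begin{prop}
There are powers and cross gains such that, with i.i.d.\ Rayleigh direct
gains, unit weights and $M=\lceil(e+\varepsilon)\ln N\rceil$, the PPoA
tends to infinity in probability.
\end{prop}
\begin{IEEEproof}
Let the $|h_{n,n,k}|^2$ be i.i.d.\ exponential variables with mean one, so
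that $m=0$. Take $N_0=1$, $P_n=2^{n!}$, and $|h_{j,n,k}|^2=P_n^2/P_j$ for
$j\ne n$. Each interferer then contributes exactly $P_n^2$ at receiver $n$.
Lemmas~\ref{lem:sandwich} and~\ref{lem:holes} still apply, since they do
not involve the powers.

The argument of Appendix~\ref{app:holes} also works for
$C=\{1,\dots,N-1\}$, as it needs only a subset of a class with
$N/r+O(1)$ elements. So w.h.p.\ $B$ contains a matching of the first $N-1$
users onto the first $N-1$ REs. Choose one as a function of the gains of
these users, and put user $N$ in its best RE. That RE is uniformly
distributed and independent of the matching. Each list contains RE $N$ with
probability $M/N$, so the expected number of lists containing it is $M$.
Hence, with probability $1-o(1)$, RE $N$ is neither on the list of user $N$
nor on the list of the user $j$ whom user $N$ has joined. Each of these two
users then faces exactly one interferer in every RE of its list, and no
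other user is interfered with. The allocation is therefore a PNE.

By Lemma~\ref{lem:sandwich}, w.h.p.\ all squared direct gains are at most
$3\ln N$. In this PNE, user $N$ then has rate at most one, and the other
users have total rate at most
$\sum_{n<N}\bigl(n!+\log_2(1+3\ln N)\bigr)=O((N-1)!)$. On the other hand, a
perfect matching of $B$ gives user $N$ a squared gain above
$\frac12\ln N$, and so a rate of at least $N!$. Thus $\PPoA=\Omega(N)$
w.h.p.
\end{IEEEproof}

\end{document}
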